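# Model selection in large model spaces under a nearly minimal identifiability condition

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study selection among $M$ closed convex models, of dimension at most $K$, for the mean of a normal vector with known variance. The leading example is selection of the signed support in linear regression, with an arbitrary design and a lower bound on the nonzero coefficients. The difficulty of the problem is shown to be governed by an effective number of models competing with the true mean. No procedure is uniformly consistent unless this number tends to one. A new randomized criterion is uniformly consistent if it tends to one at a variance larger by a factor of order $\min(\log K,\log\log M)$. The earlier general guarantee loses a factor of order $\log M$. The same number determines, with the same loss, the size of the smallest confidence set of models. Criteria based on the residual sum of squares, including the extended BIC, can lose a factor of nearly $K^{1/2}$. The factor $\log\log M$ is unavoidable if the mean may vary adaptively between batches of data. Whether it is needed for a fixed mean is left open.

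*Some key words:* Collinearity; Convex hypotheses; Extended BIC; Identifiability; Model confidence set; Variable selection.

## 1. INTRODUCTION

When covariates are numerous and strongly correlated, as in genetic association studies, many models fit almost as well as the true one. An investigator then needs to know whether any method can identify the true model from the design at hand. Chen & Chen (2008) studied the consistency of their extended BIC for models of bounded size, assuming that the lack of fit of the competing models grows faster than $\log n$. They suggested that this identifiability condition could hardly be weakened. They also observed that collinearity changes the effective number of models. We give a precise form to both ideas, for models of any size.

Later work allows the model size to grow. With $P$ covariates, the usual requirement is a lack of fit of order $\sigma^2\log P$ for each omitted covariate; see Wainwright (2009), Shen et al. (2013), Guo et al. (2020) and Zhang et al. (2026). Roy et al. (2023) replace $\log P$ by complexities that depend on the design. The matching necessary conditions concern particular or least favourable designs, or one procedure, best subset selection. They do not say what the best procedure can do on a given design.

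The closest result that applies to every design comes from the testing of convex hypotheses. Two convex models are optimally compared by a linear test (Burnashev, 1979). Goldenshluger et al. (2015) and Juditsky & Nemirovski (2020) combine such tests to select among $M$ convex models. Their procedure matches any other after the variance is reduced by a factor of order $\log M$. In variable selection this factor is about $K\log P$, the very price of searching the model space that one hopes to assess.

We reduce the factor to order $\min(\log K,\log\log M)$, which for regression is at most of order $\log K$ whatever the value of $P$. A likelihood criterion lets each model fit the noise, and pays for the dimension. Pairwise tests avoid this, but they charge for every model that approaches the true model anywhere. Our criterion evaluates all models at their projections of one consensus fit. It pays only for models that are close to a common mean vector.

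Several ingredients have precedents. Models are scored by sequential prediction (Dawid, 1984) and by projection of a reference fit (Goutis & Robert, 1998). Old scores are discounted, as in Raftery et al. (2010). The consensus is chosen to cancel a first-order term, in the manner of Blackwell (1956). The data are divided by adding noise (Rasines & Young, 2023) and revealed gradually, as in Eldan (2013).

## 2. THE CONSENSUS CRITERION

Let $y\sim N(\mu,\sigma^2I_n)$, with $\sigma$ known. The model space $\mathcal S$ has $M\geqslant2$ elements. Model $s$ asserts that $\mu$ lies in a nonempty closed convex set $C(s)$, whose affine hull has dimension at most $K$. The sets may overlap. Write
$$
\Delta(x,s)=\min_{m\in C(s)}\|x-m\|^2,\qquad D=\min(K+1,\log M).
$$

In linear regression, $X$ is any $n\times P$ matrix, $s\in\{-1,0,1\}^P$ is a signed support with at most $K$ nonzero entries, and
$$
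C(s)=\{X\beta:\ s_j\beta_j\geqslant b\ \text{ if } s_j\neq0,\quad \beta_j=0\ \text{ if } s_j=0\}.\tag{1}
$$
Here $b>0$ is the smallest effect of interest.

We first split the data. If $z\sim N(\mu,vI_n)$ and $g_1,\dots,g_T$ are independent standard normal vectors with average $\bar g$, then the vectors $z+(Tv)^{1/2}(g_k-\bar g)$ are independent $N(\mu,TvI_n)$. In this way we obtain from $y$ independent copies $y^{(0)},y^{(1)},y^{(2)}$, each with variance $v_0=3\sigma^2$.

Fix $L\geqslant1$ and $0<\varepsilon<1$. Put $\rho=n^{1/2}+\{2\log(1/\varepsilon)\}^{1/2}$, take an integer $T\geqslant\max(L,8\rho^4)$, and let $\theta=e^{-L/T}$. Split $y^{(1)}$ further into $y_1,\dots,y_T$, each with variance $Tv_0$. The procedure has three steps.

*Step* 1. Let $B$ be the closed ball with centre $y^{(0)}$ and radius $v_0^{1/2}\rho$. Put $C'(s)=C(s)\cap B$ and discard the models for which this set is empty. Let $Q_0(s)=\Delta(y^{(0)},s)/(4v_0)$ if $K+1<\log M$, and $Q_0(s)=0$ otherwise.

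*Step* 2. Let $p_k$ denote the probability vector on the retained models proportional to $\exp\{-Q_k(s)/2\}$. For $k=1,\dots,T$, let the consensus fit $x_k$ be the minimizer of least norm of
$$
\sum_s p_{k-1}(s)\min_{m\in C'(s)}\|x-m\|^2 .
$$
Let $m_k(s)$ be the projection of $x_k$ on $C'(s)$, and set
$$
Q_k(s)=\theta\,Q_{k-1}(s)+\frac{\|y_k-m_k(s)\|^2}{2Tv_0}.\tag{2}
$$
We call $Q_T$ the consensus criterion. Write $p=p_T$, with $p(s)=0$ for discarded models.

*Step* 3. For each pair $s\ne t$, let $g_{st}$ be the point of least norm in the closure of $C(s)-C(t)$. Let $c_{st}$ be the midpoint of $\inf_{a\in C(s)}g_{st}^{\rm T}a$ and $\sup_{a\in C(t)}g_{st}^{\rm T}a$, and put
$$
\lambda_{st}=(g_{st}^{\rm T}y^{(2)}-c_{st})/(2v_0).
$$
Say that $s$ beats $t$ if $p(s)e^{\lambda_{st}}>p(t)$. Since $\lambda_{ts}=-\lambda_{st}$, at most one retained model beats all the other retained models. Let $\hat s$ be that model, and choose $\hat s$ arbitrarily if there is none.

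The criterion (2) contains no penalty for dimension and none for the size of the model space.

## 3. CONSISTENCY OF THE CONSENSUS CRITERION

Define the effective number of competing models at variance $v$ by
$$
\mathcal N_s(v)=\sup_{\mu\in C(s)}\ \sum_{t\in\mathcal S}\exp\{-\Delta(\mu,t)/v\},\qquad \mathcal N(v)=\max_{s\in\mathcal S}\mathcal N_s(v).
$$
It lies between $1$ and $M$ and is nondecreasing in $v$. Let $\delta(s)$ be the squared distance from $C(s)$ to the nearest other model. Then
$$
e^{-\delta(s)/v}\leqslant\mathcal N_s(v)-1\leqslant Me^{-\delta(s)/v}.\tag{3}
$$
In asymptotic statements the sets, $M$, $K$ and $\sigma$ may all depend on $n$.

*Condition* $I(v)$: *Identifiability at variance* $v$. The effective number satisfies $\mathcal N(v)\to1$.

Suppose that $M$ is polynomial in $n$, that $v$ is bounded and that $\min_s\delta(s)/\log n\to\infty$. This is a uniform analogue of the condition of Chen & Chen (2008), and by (3) it implies $I(v)$. Condition $I(v)$ can be much weaker, because distant models contribute almost nothing to the sum.

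The maximal error of a procedure is the supremum of its error probability over $s\in\mathcal S$ and $\mu\in C(s)$. The procedure is uniformly consistent if this tends to zero. Randomized procedures are allowed. A standard change of measure gives the following lower bounds.

THEOREM 1. *Let $0\leqslant\alpha<1$.*

(a) *If some procedure has maximal error at most $\alpha$, then $\mathcal N(\sigma^2)-1\leqslant\alpha/(1-\alpha)^2$.*

(b) *If a random set $\hat S$ contains $s$ with probability at least $1-\alpha$ for all $s$ and all $\mu\in C(s)$, then $\sup_{\mu\in C(s)}E_\mu|\hat S|\geqslant(1-\alpha)^2\mathcal N_s(\sigma^2)$ for every $s$.*

Our main result is a converse. Put
$$
\Gamma(s)=2\exp(De^{-L})\,\mathcal N_s(48L\sigma^2).
$$

THEOREM 2. *For every $s_0\in\mathcal S$ and $\mu\in C(s_0)$, the event $\mathcal E=\{\mu\in B\}$ has probability at least $1-\varepsilon$, and*
$$
E\{1_{\mathcal E}/p(s_0)\}\leqslant\Gamma(s_0).\tag{4}
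$$
*Moreover:*

(a) $\mathrm{pr}(\hat s\neq s_0)\leqslant\varepsilon+\Gamma(s_0)\exp\{-\delta(s_0)/(24\sigma^2)\}$;

(b) *for $0<\alpha<1$, the set $\hat S=\{s:p(s)\geqslant\alpha/\Gamma(s)\}$ contains $s_0$ with probability at least $1-\alpha-\varepsilon$, and has at most $\max_s\Gamma(s)/\alpha$ elements.*

With $L=\log(e+D)$ we have $\Gamma(s)\leqslant2e\,\mathcal N_s(48L\sigma^2)$. The two theorems therefore bound the size of the smallest confidence set of models from both sides, whether or not the models are identifiable. The bound in (a) involves only the neighbours of $s_0$, so two distant models may coincide without harming it.

THEOREM 3. *Let $L=\log(e+D)$. Condition $I(\sigma^2)$ is necessary for the uniform consistency of any procedure. Condition $I(48L\sigma^2)$ is sufficient for that of $\hat s$, provided that $\varepsilon\to0$.*

*More precisely, if some procedure has maximal error $\alpha\leqslant1/4$ at variance $\sigma^2$, then $\hat s$ has maximal error at most $\varepsilon+25\alpha^2$ at variance $\sigma^2/(48L)$.*

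For regression this locates the smallest identifiable effect on every design.

COROLLARY 1. *Consider model (1) with any $X$ and $K$. Let $L=\log(e+K+1)$, and let $b_0$ be the infimum of those $b$ for which $\mathcal N(\sigma^2)\leqslant1.1$. If $b<b_0$, every procedure for the signed support has maximal error above $1/12$. If $b>(48L)^{1/2}b_0$, then $\hat s$ has maximal error at most $0.06+\varepsilon$.*

Both statements concern the same model space, and their ratio does not involve $P$, $n$ or any eigenvalue of $X$.

It is essential that the supremum defining $\mathcal N_s$ lies outside the sum. Pairwise tests with a union bound give $\sum_{t\neq s}\sup_{\mu\in C(s)}\exp\{-\Delta(\mu,t)/(8\sigma^2)\}$, in which each competitor is met at its own worst mean. The exchange of sum and supremum rests on the following lemma, which allows the mean to change between rounds.

LEMMA 1. *Run Step 2 from fixed positive weights $p_0$, with $T\geqslant L$ and with nonempty compact convex sets $C'(s)\subset C(s)$ that lie in a convex set of diameter $\omega$. Suppose that, given the past, $y_k\sim N(\mu_k,Tv_0I_n)$, where $\mu_k\in C'(s_0)$ is determined by the past. Then*
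$$
\log E\{1/p_T(s_0)\}\leqslant e^{-L}\log\{1/p_0(s_0)\}+(1-e^{-L})\log\mathcal N_{s_0}(16Lv_0)+\frac{e\,\omega^4}{8Tv_0^2}.
$$

The proofs are in the Appendix. Informally, the projections $m_k(s)$ average to $x_k$ under the current weights, so the unknown error $\mu_k-x_k$ has no first-order effect on the total weight. The logarithmic uncertainty about the model then contracts geometrically towards $\log\mathcal N_{s_0}$. It starts at order $D$, which is why $L$ is of order $\log D$.

## 4. TWO EXAMPLES

### 4·1. *Criteria based on the residual sum of squares*

No choice of penalty gives a likelihood criterion the property in Theorem 3. The obstruction appears when the covariates sum almost to zero, as centred proportions do. Let $n=P=2K$, $\sigma=b=1$ and
$$
X=K(I_P-J/P)+dP^{-3/2}J,\tag{5}
$$
where $J$ is the matrix of ones. The sum of the columns has norm $d$.

Call a procedure a residual criterion if it minimizes a function of $s$ and $\mathrm{RSS}(s)$, with ties broken in a fixed order. The residual sum of squares may be computed with or without the constraints in (1). The class includes AIC, BIC, the extended BIC and every other fixed penalty, even one tailored to $X$.

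THEOREM 4. *In model (1) with design (5), let $K\to\infty$, $d\to\infty$ and $d^2=o(K^{1/2})$. Then $\hat s$, with $L=\log(e+D)$ and $\varepsilon\to0$, is uniformly consistent. Every residual criterion has maximal error at least $1/2-o(1)$.*

### 4·2. *Means that vary between batches*

Suppose that we observe batches $y_1,\dots,y_T$, where, given the past, $y_k\sim N(\mu_k,T\sigma^2I_n)$. The mean $\mu_k\in C(s_0)$ may depend on earlier batches and on auxiliary randomization. The maximal error now includes a supremum over all such rules. In this setting the iterated logarithm is the right order.

THEOREM 5. *Let $M\to\infty$ in the batch model.*

(a) *Suppose that the sets $C(s)$ are compact and that $\mathcal N(32\sigma^2\log\log M)\to1$. Run Step 2 with $C'(s)=C(s)$, $v_0=\sigma^2$, equal initial weights and $L=2\log\log M$. If $T$ grows fast enough, the model with the largest weight is uniformly consistent.*

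(b) *There are an absolute constant $c>0$ and compact convex sets with $\mathcal N(1)\to1$ such that, if $\sigma^{-2}\leqslant c\log\log M$ and $T\geqslant\log\log M$, the maximal error of every procedure tends to one.*

## 5. FURTHER DISCUSSION

For a fixed mean we have not determined whether the factor $L$ can be replaced by a constant. Theorem 5 shows that an argument doing so must use the constancy of the mean, which Lemma 1 does not. No growing factor is needed when $D=O\{\min_s\delta(s)/\sigma^2\}$, since Theorem 2(a) then applies with bounded $L$.

Normality and knowledge of $\sigma$ are used to split the data, and we have not removed either assumption. In regression, the upper bounds also give consistency for the unsigned support, but the lower bounds concern the signed support.

The procedure solves $T$ convex problems that each involve all the models, followed by pairwise comparisons. Like exhaustive minimization of an information criterion, it is impractical when $M$ is very large. Our results describe what a design permits, and provide a benchmark for faster methods.

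## APPENDIX

### *Proofs*

*Proof of Theorem* 1. Fix $\mu\in C(s)$, and let $\mu_t$ be its projection on $C(t)$. The likelihood ratio of $\mu_t$ to $\mu$ has second moment $\exp\{\Delta(\mu,t)/\sigma^2\}$ under $\mu$. By the Cauchy–Schwarz inequality,
$$
(1-\alpha)^2\leqslant\mathrm{pr}_{\mu_t}(t\in\hat S)^2\leqslant\mathrm{pr}_\mu(t\in\hat S)\exp\{\Delta(\mu,t)/\sigma^2\}.
$$
Multiplying by $\exp\{-\Delta(\mu,t)/\sigma^2\}$ and summing over $t$ gives (b). For (a), let $\hat S$ consist of the selected model and sum over $t\neq s$. The probabilities on the right then add to at most $\alpha$. □

*Proof of Lemma* 1. Condition on the past before round $k$. Write $v=Tv_0$, $x=x_k$, $\mu=\mu_k$, $w_t=p_{k-1}(t)$, $m_t=m_k(t)$ and $u_t=m_t-x$. The subscript $0$ refers to $s_0$.

The function minimized by $x$ is convex, coercive and differentiable, with gradient $-2\sum_tw_tu_t$ at $x$. Hence
$$
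\sum_tw_tu_t=0.\tag{A1}
$$
In particular $x$ is a convex combination of the $m_t$, so $\|u_t\|\leqslant\omega$. Since $m_0$ is the projection of $x$ on a convex set containing $\mu$,
$$
u_0^{\rm T}(\mu-x)\geqslant\|u_0\|^2.\tag{A2}
$$

By (2),
$$
\frac1{p_k(s_0)}=w_0^{-\theta}\sum_tw_t^\theta\exp\left\{\frac{2(u_t-u_0)^{\rm T}(y_k-x)-\|u_t\|^2+\|u_0\|^2}{4v}\right\}.
$$
The conditional expectation of the exponential is $\exp\{F_t/(8v)\}$, where
$$
\begin{aligned}
F_t&=4(u_t-u_0)^{\rm T}(\mu-x)+\|u_t-u_0\|^2-2\|u_t\|^2+2\|u_0\|^2\\
&=4u_t^{\rm T}z-\|u_t\|^2+3\|u_0\|^2-4u_0^{\rm T}(\mu-x)
\end{aligned}
$$
and $z=\mu-(x+m_0)/2$. We have $\|z\|\leqslant\omega$, and (A2) gives $F_t\leqslant4u_t^{\rm T}z-\|u_t\|^2-\|u_0\|^2$. Hölder's inequality yields
$$
\sum_tw_t^\theta e^{F_t/(8v)}\leqslant\left\{\sum_tw_t\exp\left(\frac{u_t^{\rm T}z}{2v\theta}\right)\right\}^{\theta}\left[\sum_t\exp\left\{-\frac{\|u_t\|^2+\|u_0\|^2}{8v(1-\theta)}\right\}\right]^{1-\theta}.
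$$

In the first factor the exponent has mean zero under $w$, by (A1), and absolute value at most $\omega^2/(2v\theta)$. By Hoeffding's lemma this factor is at most $e^\eta$, where $\eta=\omega^4/(8v^2\theta)$.

For the second factor, note that $m_0\in C(s_0)$ and
$$
\Delta(m_0,t)\leqslant\|m_0-m_t\|^2\leqslant2(\|u_t\|^2+\|u_0\|^2),\qquad v(1-\theta)\leqslant Lv_0.
$$
The sum in square brackets is therefore at most $G=\mathcal N_{s_0}(16Lv_0)$.

Put $W_k=1/p_k(s_0)$. We have shown that $E(W_k\mid\text{past})\leqslant W_{k-1}^\theta G^{1-\theta}e^\eta$. Jensen's inequality gives
$$
\log EW_k\leqslant\theta\log EW_{k-1}+(1-\theta)\log G+\eta.
$$
Iterating, and using $\theta^T=e^{-L}$ and $\theta\geqslant e^{-1}$, proves the lemma. □

*Proof of Theorem* 2. Write $y^{(0)}=\mu+v_0^{1/2}Z$, with $Z$ standard normal. Gaussian concentration gives $\mathrm{pr}(\|Z\|>\rho)\leqslant\varepsilon$, which is the assertion about $\mathcal E$.

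Let $G=\mathcal N_{s_0}(16Lv_0)$, and let $W$ be the reciprocal of the initial weight of $s_0$, normalized over all of $\mathcal S$. On $\mathcal E$ the model $s_0$ is retained and $1/p_0(s_0)\leqslant W$. We claim that
$$
EW\leqslant e^DG.\tag{A3}
$$
If $K+1\geqslant\log M$, then $W=M=e^D$ and the claim holds. Otherwise, let $Z_t$ be the projection of $Z$ on the linear span of $C(t)-\mu$, which has dimension at most $K+1$. Pythagoras' theorem and the inequality $\|a-a'\|^2\geqslant\|a\|^2/2-\|a'\|^2$ give
$$
\Delta(y^{(0)},t)\geqslant v_0\|Z\|^2-2v_0\|Z_t\|^2+\Delta(\mu,t)/2.
$$
Also $\Delta(y^{(0)},s_0)\leqslant v_0\|Z\|^2$. Hence
$$
EW\leqslant\sum_tE\exp\left\{\frac{\|Z_t\|^2}{4}-\frac{\Delta(\mu,t)}{16v_0}\right\}\leqslant2^{(K+1)/2}\mathcal N_{s_0}(16v_0),
$$
which proves (A3).

Condition on $y^{(0)}$, on the event $\mathcal E$, and apply Lemma 1 with $\omega^2=4v_0\rho^2$. Its last term is $2e\rho^4/T\leqslant e/4<\log2$. By Jensen's inequality and (A3),
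$$
E\{1_{\mathcal E}/p(s_0)\}\leqslant2(EW)^{e^{-L}}G^{1-e^{-L}}\leqslant2\exp(De^{-L})\,G.
$$
Since $16v_0=48\sigma^2$, this is (4).

For (a), let $g=g_{s_0t}$. The least-norm property gives $g^{\rm T}(a-a')\geqslant\|g\|^2$ for all $a\in C(s_0)$ and $a'\in C(t)$. Thus $g^{\rm T}\mu-c_{s_0t}\geqslant\|g\|^2/2$, and
$$
E\exp(-\lambda_{s_0t})\leqslant\exp\left(-\frac{\|g\|^2}{4v_0}+\frac{\|g\|^2}{8v_0}\right)\leqslant\exp\left\{-\frac{\delta(s_0)}{24\sigma^2}\right\}.
$$
The vector $y^{(2)}$ is independent of $p$ and $\mathcal E$. On $\mathcal E$, Markov's inequality bounds the conditional probability that $s_0$ fails to beat $t$ by
$$
\{p(t)/p(s_0)\}\exp\{-\delta(s_0)/(24\sigma^2)\}.
$$
Summing over $t$ and using (4) gives (a).

In (b), the coverage follows from (4) and Markov's inequality. The bound on the size follows from $\sum_sp(s)\leqslant1$. □

*Proof of Theorem* 3 *and Corollary* 1. Necessity is Theorem 1(a). Suppose that $De^{-L}\leqslant1$ and $\mathcal N(48L\sigma^2)\leqslant1+a$, with $a\leqslant1$. By (3), $\exp\{-\delta(s)/(24\sigma^2)\}\leqslant a^{2L}\leqslant a^2$. Theorem 2(a) then bounds the maximal error by
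$$
\varepsilon+2e(1+a)a^2.\tag{A4}
$$
This proves sufficiency. For the last assertion of Theorem 3, apply (A4) at variance $\sigma^2/(48L)$. Theorem 1(a) allows $a=16\alpha/9\leqslant4/9$, and $2e(13/9)(16/9)^2<25$.

In model (1), $\mathcal N(v)$ depends on $v$ and $b$ only through $v/b^2$. If $b<b_0$, then $\mathcal N(\sigma^2)>1.1$. Theorem 1(a) excludes a maximal error of at most $1/12$, since $12/121<0.1$. If $b>(48L)^{1/2}b_0$, then (A4) applies with $a=0.1$. □

*Proof of Theorem* 4. For $w\in R^P$ with average entry $\bar w$,
$$
\|Xw\|^2=K^2\sum_j(w_j-\bar w)^2+d^2\bar w^2.
$$
Let $w$ be the difference of coefficient vectors from two distinct models. Some entry of $w$ has absolute value at least one. If $w$ has a zero entry, or entries of both signs, then $\|Xw\|^2\geqslant K^2/2$.

Otherwise the two supports are complementary, the signs are constant within each model and opposite between them, and $|\bar w|\geqslant1$. In that case $\|Xw\|^2\geqslant d^2$. Each model has at most one such partner. For large $K$, therefore,
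$$
\delta(s)\geqslant d^2,\qquad\mathcal N_s(48L)\leqslant2+3^Pe^{-K^2/(96L)}\leqslant3.
$$
Theorem 2(a) gives the first assertion.

Now let $s_1$ be positive on $S=\{1,\dots,K\}$, and let $s_2$ be negative on $S^c$. Take $\mu_1=2X1_S\in C(s_1)$ and $\mu_2=-2X1_{S^c}\in C(s_2)$, so that $\|\mu_1-\mu_2\|=2d$.

Decompose $R^P$ orthogonally as $E_1\oplus E_2\oplus\Pi$. Here $E_1$ and $E_2$ consist of the vectors with zero sum supported on $S$ and $S^c$ respectively, and $\Pi$ is spanned by $1_S$ and $1_{S^c}$. Both $\mu_i$ lie in $\Pi$, and the column space of model $s_i$ is $E_i\oplus\mathrm{span}(\mu_i)$. For the unconstrained fits,
$$
\mathrm{RSS}(s_1)=U_2+q_1,\qquad\mathrm{RSS}(s_2)=U_1+q_2.
$$
Here $U_i$ is the squared norm of the $E_i$ component of $y$, and $q_i$ is the squared distance from its $\Pi$ component to $\mathrm{span}(\mu_i)$.

Under either mean, $U_1$ and $U_2$ are independent $\chi^2_{K-1}$ variables, independent of $(q_1,q_2)$, and $Eq_i\leqslant4d^2+1$. The $\chi^2_{K-1}$ density is unimodal with maximum $O(K^{-1/2})$. A shift by $q$ thus changes it by $O(qK^{-1/2})$ in total variation. The two laws of $\{\mathrm{RSS}(s_1),\mathrm{RSS}(s_2)\}$ are consequently within $O(d^2K^{-1/2})=o(1)$ of each other.

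The same holds for the constrained fits. Each of the two submatrices of $X$ has least singular value at least $K/2^{1/2}$. Under either mean, the least squares coefficients are therefore within $O_p\{(d+K^{1/2})/K\}=o_p(1)$ of $2$ in model $s_1$ and of $-2$ in model $s_2$. The constraints are inactive with probability tending to one.

A residual criterion orders $s_1$ and $s_2$ using only these two sums of squares. It errs under $\mu_1$ if $s_2$ comes first, and under $\mu_2$ if $s_1$ comes first. The two error probabilities add to at least $1-o(1)$. □

*Proof of Theorem* 5. For (a), Lemma 1 gives $E\{1/p_T(s_0)\}\to1$ uniformly, once $T\geqslant L$ and $T\sigma^4/\omega^4\to\infty$. The error probability is at most $\mathrm{pr}\{1/p_T(s_0)\geqslant2\}\leqslant E\{1/p_T(s_0)\}-1$.

For (b), let $M_0=\exp\{(\log M)^{1/2}\}$. Take orthonormal vectors $e_s$ and $e_A$, indexed by the models and by the subsets $A\subset\mathcal S$ with $|A|\geqslant M_0$. Put $r_A^2=32\log(4|A|)$ and $R^2=2^{M+3}\log M$. Let $C(s)$ be the convex hull of the points $Re_A+r_Ae_s$ with $s\in A$.

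We first show that $\mathcal N(1)\to1$. Let $\mu=\sum_A\alpha_A(Re_A+r_Ae_s)\in C(s)$ and $h=\sum_A\alpha_Ar_A$. For $t\neq s$,
$$
\Delta(\mu,t)\geqslant h^2+R^22^{-M}\Big(\sum_{A\not\ni t}\alpha_A\Big)^2.
$$
Let $H$ be the set of $t\neq s$ with $\sum_{A\ni t}\alpha_A>1/2$. Competitors outside $H$ contribute at most $1/M$ in total to the sum defining $\mathcal N_s(1)$.

If $H$ is nonempty, then $\sum_A\alpha_A|A\cap H|>|H|/2$. The sets with $|A|\geqslant|H|/4$ must then carry weight at least $1/4$, so $h^2\geqslant2\log|H|$. Also $h^2\geqslant32\log M_0$. The contribution of $H$ is at most $|H|e^{-h^2}\leqslant e^{-h^2/2}\leqslant M_0^{-16}$, as required.

Next let $s_0$ be uniform on $\mathcal S$. Divide the batches into $k^*=\lfloor(\log\log M)/(2\log2)\rfloor$ consecutive nonempty groups, each of size at most $2T/k^*$. For small $c$, each group average has variance $\tau^2\geqslant k^*\sigma^2/2\geqslant1024$.

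Start from $A_0=\mathcal S$. In group $j+1$ use the mean $Re_A+r_Ae_{s_0}$, with $A=A_j$. For $t\in A_j$, let $z_t$ be the $e_t$ coordinate of the group average divided by $\tau$, and put $\lambda=r_A/\tau$. As in slice sampling (Neal, 2003), draw $U$ uniformly from $(0,e^{\lambda z_{s_0}})$ and set
$$
A_{j+1}=\{t\in A_j:e^{\lambda z_t}\geqslant U\}.
$$
Reveal $U$ to the statistician, which can only help. The likelihood of $t$ is proportional to $e^{\lambda z_t}$. By induction, the posterior after group $j+1$ is therefore uniform on $A_{j+1}$.

Write $\ell=|A_j|$. For large $M$ we have $\lambda\leqslant(\log\ell)^{1/2}/4$, so $z_{s_0}\leqslant(\log\ell)^{1/2}/2$ except with probability $\ell^{-1/32}$. Each other $z_t$ exceeds this level independently, with probability at least $\ell^{-1/4}$. The set $A_{j+1}$ contains every $t\in A_j$ with $z_t\geqslant z_{s_0}$. By Chebyshev's inequality, $|A_{j+1}|\geqslant\ell^{1/2}$ except with probability $2\ell^{-1/32}$.

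If this bound on $|A_{j+1}|$ ever fails, use any admissible means thereafter. If it never fails, then $|A_j|\geqslant M^{2^{-j}}\geqslant M_0$ for all $j\leqslant k^*$, so the construction is well defined. Any procedure succeeds with probability at most $2k^*M_0^{-1/32}+1/M_0$, which tends to zero. □

## REFERENCES

BLACKWELL, D. (1956). An analog of the minimax theorem for vector payoffs. *Pac. J. Math.* **6**, 1–8.

BURNASHEV, M. V. (1979). On the minimax detection of an inaccurately known signal in a white Gaussian noise background. *Theory Prob. Appl.* **24**, 107–19.

CHEN, J. & CHEN, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759–71.

DAWID, A. P. (1984). Statistical theory: The prequential approach. *J. R. Statist. Soc.* A **147**, 278–92.

ELDAN, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–69.

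GOLDENSHLUGER, A., JUDITSKY, A. & NEMIROVSKI, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.* **9**, 1645–712.

GOUTIS, C. & ROBERT, C. P. (1998). Model choice in generalised linear models: A Bayesian approach via Kullback–Leibler projections. *Biometrika* **85**, 29–37.

GUO, Y., ZHU, Z. & FAN, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

JUDITSKY, A. & NEMIROVSKI, A. (2020). *Statistical Inference via Convex Optimization*. Princeton: Princeton University Press.

NEAL, R. M. (2003). Slice sampling. *Ann. Statist.* **31**, 705–67.

RAFTERY, A. E., KÁRNÝ, M. & ETTLER, P. (2010). Online prediction under model uncertainty via dynamic model averaging: Application to a cold rolling mill. *Technometrics* **52**, 52–66.

RASINES, D. G. & YOUNG, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* **110**, 597–614.

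ROY, S., TEWARI, A. & ZHU, Z. (2023). Understanding best subset selection: A tale of two c(omplex)ities. arXiv:2301.06259.

SHEN, X., PAN, W., ZHU, Y. & ZHOU, H. (2013). On constrained and regularized high-dimensional regression. *Ann. Inst. Statist. Math.* **65**, 807–32.

WAINWRIGHT, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Info. Theory* **55**, 5728–41.

ZHANG, Y., LIU, W. & YANG, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
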